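# GAPS IN THE SPECTRA OF LARGE POOLED SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

The aim of this paper is to decide when the spectrum of a pooled sample covariance matrix can break into pieces. Let $n$ be the dimension, $N$ the total sample size, and $y=n/N$. For one population with $y\le1$, the limit spectrum is an interval whenever the condition number of the true covariance matrix is at most $1+\sqrt y$. This follows from [2], and the bound is the threshold of [3]. For two populations, Serdobolskii [1] derived the spectral equations and gave an example in which the spectrum splits. We ask whether differences between populations can cause such splitting by themselves. Can a gap appear even when the expectation $\Sigma$ of the pooled matrix is the identity?

We consider $k\ge2$ populations with arbitrary, possibly non-commuting, covariance matrices. Let $N_1$ be the smallest sample size. For $n\le N_1$ we find the exact bound $\kappa^*$ on the condition number of $\Sigma$ up to which the limit spectrum is always an interval. It depends only on $N_1/n$ and $N/n$. Beyond this bound, and also for $n>N_1$, arbitrarily many pieces can occur. For $\Sigma=I$, the limit spectrum is an interval for all populations if and only if

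$$n\le N_1\quad\text{and}\quad \sqrt{\frac{n}{N-N_1}}\le(2-\rho)\sqrt{1+\rho},\qquad \rho=\Big(\frac{N-N_1}{N_1}\Big)^{1/3}.$$

Thus six equal samples of size at least $n$ cannot split the spectrum when $\Sigma=I$, while nine can do so for every ratio $n/N$. Strictly inside the admissible region we also exclude interior zeros of the density. For normal populations in the admissible region we bound all eigenvalue spacings at finite $n$.

Spectral equations for several populations are studied in [4, 9], and split spectra of scale mixtures appear in [5]. The closest result known to me is the sufficient condition for a single interval in [6], which requires that the rows of a variance profile not form well-separated groups. Our condition restricts the populations only through the condition number of $\Sigma$, and it is also necessary. Theorem 1 adapts the stability criterion and band mass formula of [7]. The new steps are Lemmas 1 and 2.

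## Problem Setting

Take independent samples of sizes $N_1\le\dots\le N_k$, $k\ge2$, from $n$-dimensional populations with zero means and covariance matrices $\Sigma_\nu$. Let $\mathbf x_1,\dots,\mathbf x_N$ be all the observations. Put

$$S=N^{-1}\sum_i\mathbf x_i\mathbf x_i^T,\qquad A_\nu=N_\nu\Sigma_\nu/N,\qquad w_\nu=N_\nu/n,\qquad A(v)=\sum_\nu v_\nu A_\nu .$$

We assume that $\Sigma=\mathbf E\,S=\sum A_\nu$ is invertible and write $\operatorname{cond}\Sigma=\|\Sigma\|\,\|\Sigma^{-1}\|$. With $\tau=n^{-1}\operatorname{tr}$, the leading part $G$ of $(z-S)^{-1}$ is defined for $\operatorname{Im}z>0$ by

$$G=(z-A(s))^{-1},\qquad \tau(A_\nu G)=w_\nu(1-1/s_\nu),\quad \nu=1,\dots,k. \tag{1}$$

For $k=2$ and $z=-1/t$ these are the equations of [1, Theorems 3.1 and 3.4].

To include limits as $n\to\infty$, we allow any numbers $0<w_1\le\dots\le w_k$ and any positive elements $A_\nu$ of a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$. We write $\|X\|_2^2=\tau(X^*X)$. It is known that (1) has a solution of the form

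$$G(z)=\int\frac{V(du)}{z-u},\qquad m_\nu(z):=\frac{s_\nu(z)}z=\int\frac{\mu_\nu(du)}{z-u}. \tag{2}$$

Here $V$ is a positive $\mathcal M$-valued measure of total mass $I$, the $\mu_\nu$ are probability measures, and all have compact support in $[0,\infty)$. For matrices see [4]. In general, apply [7, Section 2] to $\mathcal M\oplus\mathbb C^k$ with self-energy $(G,m)\mapsto(A(m),(\tau(A_\nu G)/w_\nu)_\nu)$. The solution of that Dyson equation is $(\xi G(\xi^2),\xi m(\xi^2))$.

Put $\mu=\tau(V)$. We call $\operatorname{supp}\mu$ the *spectrum*. The moments of $\mu$ are polynomials in the $1/w_\nu$ and in traces of products of the $A_\nu$. Hence, if $n\to\infty$ with bounded $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and with positive finite limits of the $w_\nu$, every weak limit of $\mu$ is again a measure of this kind. So the results below cover both finite $n$ and limit spectra.

From (1) we get

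$$z\,\tau(G)=1+\sum w_\nu(s_\nu-1). \tag{3}$$

In particular, $\mu=\sum w_\nu\mu_\nu$ on $(0,\infty)$.

Denote $\alpha=w_1$, $\beta=w_2+\dots+w_k$, and $y=1/(\alpha+\beta)$. For $\alpha\ge1$ consider

$$Q(\delta_1,\delta_2)=\frac{1+\alpha\delta_1+\beta\delta_2}{\alpha\delta_1+\beta\delta_2(1+\delta_1)/(1+\delta_2)}$$

in the ellipse $\alpha\delta_1^2+\beta\delta_2^2<1$, and define

$$Q_+=\inf_{\delta_1,\delta_2>0}Q,\qquad Q_-=\sup_{\delta_1,\delta_2<0}Q,\qquad \kappa^*=\min(Q_+,\,1/Q_-). \tag{4}$$

Taking $\delta_1=\delta_2\to\pm\sqrt y$ gives $Q_+\le1+\sqrt y$ and $Q_-\ge1-\sqrt y>0$. The value $\kappa^*$ may be less than $1$.

## Spectral Functions Outside the Spectrum

Define the $k\times k$ matrices

$$D=\operatorname{diag}(D_\nu),\quad D_\nu=w_\nu/|s_\nu|^2,\qquad K_{\nu j}=\tau(A_\nu GA_jG^*)\ge0 .$$

For $v\ge0$ we have $v^TKv=\|A(v)^{1/2}GA(v)^{1/2}\|_2^2$.

**THEOREM 1.**

1° *For $\operatorname{Im}z>0$, system (1) has exactly one solution with all $\operatorname{Im}m_\nu<0$. It satisfies $v^TKv<v^TDv$ for real $v\ne0$.*

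2° *Let $x>0$ lie outside the spectrum. Then $G$ and $s_\nu$ are analytic at $x$, the $s_\nu(x)$ are real and non-zero, (1) holds at $x$, and $D-K$ is positive definite there.*

3° *For such $x$,*

$$\mu((x,\infty))=\tau\big(\mathbf 1_{(-\infty,0)}(G(x))\big)+\sum_{\nu:\,s_\nu(x)<0}w_\nu. \tag{5}$$

4° *Conversely, let real non-zero $s_\nu$ solve (1) at $x>0$, with bounded $G$ and positive definite $D-K$. Then $x$ lies outside the spectrum and $s_\nu=s_\nu(x)$.*

*Proof.* With $R=zG=(I-A(m))^{-1}$, system (1) reads

$$w_\nu/m_\nu=w_\nu z-\tau(A_\nu R). \tag{6}$$

Put $e=-\operatorname{Im}m$. Since $\operatorname{Im}R=-RA(e)R^*=-R^*A(e)R$, imaginary parts give

$$(D-K)e=(D-K^T)e=w\operatorname{Im}z/|z|^2. \tag{7}$$

The inequality in 1° follows from (7) and $2v_\nu v_j\le v_\nu^2e_j/e_\nu+v_j^2e_\nu/e_j$.

For a second solution $\tilde m$, subtraction in (6) and the Schwarz inequality give

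$$(D_\nu\tilde D_\nu)^{1/2}|m_\nu-\tilde m_\nu|\le\sum_j(K_{\nu j}\tilde K_{j\nu})^{1/2}|m_j-\tilde m_j| .$$

Let $\Delta=\max_j|m_j-\tilde m_j|/(e_j\tilde e_j)^{1/2}$. If $\Delta>0$, then by (7) the right side is less than $\Delta(D_\nu\tilde D_\nu e_\nu\tilde e_\nu)^{1/2}$. This is impossible at the maximizing index. Statement 1° is proved.

If $\mu$ vanishes near $x>0$, so do the $\mu_\nu$ and, by faithfulness, $V$. Thus the functions (2) are analytic at $x$, and $m_\nu'(x)<0$. The equation $s_\nu(w_\nu-\tau(A_\nu G))=w_\nu$ shows that $s_\nu\neq0$. Dividing (7) by $\operatorname{Im}z$ and letting $z\to x$, we obtain

$$(D-K)(-m')=w/x^2. \tag{8}$$

The argument used for 1° now gives 2°.

By (2), $\operatorname{Im}s_\nu\le0$ in the upper half-plane. There

$$\int\log(z-u)\,\mu(du)=\tau\log(z-A(s))+\sum w_\nu(s_\nu-1-\log s_\nu), \tag{9}$$

with arguments in $[0,\pi]$ in the first two logarithms and in $[-\pi,0]$ in the last. Indeed, by (1) both sides have derivative $\tau(G)$, and their difference vanishes at infinity. Imaginary parts at $z=x$ give (5).

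Under the assumptions of 4°, the Jacobian of (6) in $m$ is $-x^2(D-K)$. So (6) has an analytic solution near $x$, real on the real axis and satisfying (8). The non-negative matrix $D^{-1}K$ has spectral radius less than $1$, and the Neumann series gives $m'_\nu<0$. By 1°, this solution coincides with (2) above the axis. Stieltjes inversion proves 4°. □

In a gap, $G$ is indefinite and need not commute with the $A_\nu$. The next lemma reduces it to scalar data. Below, $G_-$ is the negative part of $G$.

**LEMMA 1.** *Let $I\le\Sigma\le\kappa I$ and $G=G^*\in L^2(\tau)$. Suppose that, for some $D_\nu>0$ and $r>0$,*

$$\|A(v)^{1/2}GA(v)^{1/2}\|_2^2\le r^2\sum D_\nu v_\nu^2\quad\text{for all }v\ge0 .$$

*Then there are numbers $p_\nu,q_\nu\ge0$ with $p_\nu-q_\nu=\tau(A_\nu G)$ and*

$$\sum\frac{(p_\nu+q_\nu)^2}{D_\nu}\le r^2,\qquad \tau(G)\le\sum\Big(p_\nu-\frac{q_\nu}\kappa\Big),\qquad \sum q_\nu\ge\tau(G_-).$$

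*Proof.* Consider the convex set of vectors $(\tau(A_\nu T))_\nu$ with $T\in L^2(\tau)$ and $T\ge\pm G$. Let $c$ be the point of its closure with the least norm $|c|^2=\sum c_\nu^2/D_\nu$, and put $v=D^{-1}c\ge0$. By minimality, $|c|^2\le\tau(A(v)T)$ for every such $T$.

Take $B=A(v)+\eta I$ with $\eta>0$, and $T=B^{-1/2}|B^{1/2}GB^{1/2}|B^{-1/2}$. Then

$$|c|^2\le\tau(BT)=\tau|B^{1/2}GB^{1/2}|\le\|B^{1/2}GB^{1/2}\|_2 .$$

As $\eta\to0$ we get $|c|^2\le r|c|$, so $|c|\le r$.

For any admissible $T$, the operators $T_\pm=(T\pm G)/2$ are positive and satisfy

$$\tau(G)\le\tau(\Sigma T_+)-\tau(\Sigma T_-)/\kappa,\qquad \tau(\Sigma T_-)\ge\tau(G_-).$$

Let $p_\nu$ and $q_\nu$ be the limits of $\tau(A_\nu T_+)$ and $\tau(A_\nu T_-)$ along a sequence approaching $c$. □

## Conditions for the Spectrum to Be an Interval

**LEMMA 2.** *Let $\alpha\ge1$ and $1\le\kappa\le\kappa^*$. Let $|\delta_\nu|\le\zeta_\nu$ and $\sum w_\nu\zeta_\nu^2<1$. Put $s_\nu=1+\delta_\nu$ and*

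$$\Lambda_\kappa(x)=x\sum\frac{w_\nu}{2s_\nu}\Big(\zeta_\nu+\delta_\nu-\frac{\zeta_\nu-\delta_\nu}{\kappa}\Big)-\sum w_\nu\delta_\nu .$$

*Then $\Lambda_\kappa(x)<1$ for $\min s_\nu\le x\le\kappa\max s_\nu$.*

*Proof.* Note that $\zeta_\nu<1$, $s_\nu>0$, and $\kappa-1\le\sqrt y\le1/\sqrt2$. Suppose the assertion fails. Since $\Lambda_\kappa$ is affine, it is at least $1$ at an endpoint. For the right endpoint put $\varepsilon=1$, $s_*=\max s_\nu$. For the left one put $\varepsilon=-1$, $s_*=\min s_\nu$. Set

$$\theta=\kappa^\varepsilon,\qquad a=|\theta-1|/2,\qquad b=(\theta+1)/2=1+\varepsilon a .$$

The endpoint value is $\sum w_\nu F(\delta_\nu,\zeta_\nu)$, where

$$F(\delta,\zeta)=s_*\frac{a\zeta+b\delta}{1+\delta}-\delta=s_*b-\delta-s_*\frac{b-a\zeta}{1+\delta}.$$

We first reduce to two groups. As $3a\le2b$, the function $\zeta^2(b-a\zeta)$ increases on $[0,1]$. Therefore $\sqrt{b-a\zeta}$ is convex as a function of $\zeta^2$. Since $f^2/s$ is jointly convex and increases in $f\ge0$, $F$ is jointly concave in $(\delta,\zeta^2)$.

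From a population with $s_\nu=s_*$, set aside the weight $\alpha$. Replace $\delta$ and $\zeta^2$ on the remaining weight $\beta$ by their weighted means. Label the two groups $1$ and $2$. By Jensen's inequality, $J\ge1$, where

$$J=a\big[\alpha(\zeta_1+\varepsilon\delta_1)+\beta(\zeta_2+\varepsilon\delta_2)\big]+\beta(\delta_1-\delta_2)c,\qquad c=\frac{a\zeta_2+b\delta_2}{s_2}. \tag{10}$$

The new variables lie, for some $r<1$, in the compact set

$$|\delta_j|\le\zeta_j,\qquad \alpha\zeta_1^2+\beta\zeta_2^2\le r^2,\qquad \varepsilon(\delta_1-\delta_2)\ge0 .$$

Pass to a point maximizing $J$ on this set. The first term of (10) is at most $2ar/\sqrt y<1$. Hence $\varepsilon(\delta_1-\delta_2)>0$ and $\varepsilon c>0$. Then $\varepsilon\,\partial J/\partial\delta_1=a\alpha+\beta|c|>0$, so $\delta_1=\varepsilon\zeta_1$.

Next we show that we may take $\delta_2=\varepsilon\zeta_2$. If $a=0$, then $\varepsilon\delta_2>0$ and $J$ does not depend on $\zeta_2$, so this is clear. Let $a>0$, and suppose that $\varepsilon\delta_2<\zeta_2$. Maximality requires

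$$\varepsilon\,\frac{\partial J}{\partial\delta_2}=\varepsilon\beta\Big(\frac{s_1(b-a\zeta_2)}{s_2^2}-1\Big)\le0 .$$

For $\varepsilon=1$ this gives $s_2^2\ge s_1\ge1$. For $\varepsilon=-1$ it gives $s_2^2\le s_1\le1$. In both cases $|\delta_2|<\zeta_2$. We may therefore increase $\zeta_1=\varepsilon\delta_1$ and decrease $\zeta_2$, keeping $\delta_2$ and $\alpha\zeta_1^2+\beta\zeta_2^2$ fixed. Along this path

$$\frac{dJ}{d\zeta_1}=2a\alpha\Big(1-\frac{s_1\zeta_1}{2s_2\zeta_2}\Big)+\beta|c| . \tag{11}$$

If $\varepsilon=-1$, then $s_1\le s_2$ and $\zeta_1=1-s_1\le1-s_2^2<2\zeta_2$. So (11) is positive.

If $\varepsilon=1$, put $t=\sqrt{s_1}\in(1,\sqrt2)$. Then $s_2\ge t$, $\zeta_2>\delta_2\ge t-1$, and $c\ge\kappa(t-1)/t$. Since $\beta\ge\alpha$ and $t(t+2)/2<1+\sqrt2$, we obtain

$$\frac1\alpha\frac{dJ}{d\zeta_1}>\frac{t-1}t\Big(\kappa-(\kappa-1)\frac{t(t+2)}2\Big)\ge\frac{t-1}t\big(1-\sqrt2(\kappa-1)\big)\ge0 .$$

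Both cases contradict maximality.

Thus $\delta_j=\varepsilon\zeta_j$ and $\varepsilon\delta_1>\varepsilon\delta_2>0$. Increasing $\zeta_1=\varepsilon\delta_1$ slightly, we make $J>1$ while staying inside the ellipse. At such a point

$$J-1=\big(\alpha\delta_1+\beta\delta_2s_1/s_2\big)\big(\theta-Q(\delta_1,\delta_2)\big),$$

and the first factor has sign $\varepsilon$. So $\kappa>Q_+$ or $1/\kappa<Q_-$, contrary to $\kappa\le\kappa^*$. □

**THEOREM 2.**

1° *If $\alpha\ge1$ and $\operatorname{cond}\Sigma\le\kappa^*$, the spectrum is an interval.*

2° *If $\alpha>1$ and $\operatorname{cond}\Sigma<\kappa^*$, then $\mu$ has a bounded density. This density is bounded away from zero on each compact subset of the interior of the spectrum.*

*Proof.* Rescale so that $I\le\Sigma\le\kappa I$ with $\kappa=\operatorname{cond}\Sigma$. Suppose that $x>0$ lies outside the spectrum and $0<\mu((x,\infty))<1$. By Theorem 1, Lemma 1 applies to $G(x)$ with some $r<1$. Put

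$$\delta_\nu=s_\nu-1=s_\nu(p_\nu-q_\nu)/w_\nu,\qquad \zeta_\nu=|s_\nu|(p_\nu+q_\nu)/w_\nu .$$

Then $|\delta_\nu|\le\zeta_\nu$ and $\sum w_\nu\zeta_\nu^2<1$. In particular, all $s_\nu>0$. By (5), $x-A(s)$ has both positive and negative spectrum, so

$$\min s_\nu<x<\kappa\max s_\nu. \tag{12}$$

By (3) and Lemma 1,

$$1=x\tau(G)-\sum w_\nu\delta_\nu\le\Lambda_\kappa(x). \tag{13}$$

This contradicts Lemma 2 and proves 1°.

Now assume the strict inequalities. Apply statement 1° of Theorem 1 with $v$ a coordinate vector. Since $|\tau(A_\nu G)|^2\le K_{\nu\nu}$, we get $|s_\nu-1|<w_\nu^{-1/2}\le\alpha^{-1/2}<1$. With $v=(1,\dots,1)$ we then get $\|G(z)\|_2\le C$ in the whole upper half-plane. Hence $\mu$ has a bounded density.

If the lower bound fails, there are $z_j\to x$, with $x$ interior to the spectrum, such that $\operatorname{Im}\tau(G(z_j))\to0$. By (3), $\operatorname{Im}m_\nu(z_j)\to0$. Along a subsequence, $s_\nu(z_j)\to s_\nu>0$ and $G(z_j)\to G$ weakly in $L^2(\tau)$. The operators $X_j=z_j-A(s(z_j))$ converge in norm to $X=x-A(s)$. Thus $XG=I$, so $X$ is injective and $G=X^{-1}$. Equations (1) and (3) persist. By weak lower semicontinuity, the hypothesis of Lemma 1 holds with $r=1$.

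Formula (5) also persists. Indeed, $\operatorname{Im}X_j\ge0$ implies $\|(X_j+it)^{-1}\|_2\le C$ for $t\ge0$. Hence

$$|\tau\log(X_j+i\eta)-\tau\log X_j|\le C\eta .$$

In the imaginary part of (9) we may therefore let $j\to\infty$ and then $\eta\to0$.

It follows that $X$ is indefinite, that (12) and (13) hold, and that $\sum q_\nu>0$. Consequently

$$\Lambda_{\kappa^*}(x)=\Lambda_\kappa(x)+x\Big(\frac1\kappa-\frac1{\kappa^*}\Big)\sum q_\nu>1,\qquad \sum w_\nu\zeta_\nu^2\le1 .$$

Multiplying all $\delta_\nu,\zeta_\nu$ by a factor slightly less than $1$ gives a contradiction with Lemma 2. □

## Splitting of the Spectrum

**THEOREM 3.** *Let $\kappa\ge1$. Suppose that either $\alpha<1$, or $\alpha\ge1$ and $\kappa>\kappa^*$. Then for every $L$ there are diagonal matrices $A_\nu$ with $\operatorname{cond}\Sigma\le\kappa$ for which the spectrum has at least $L$ components in $(0,\infty)$.*

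*Proof.* It suffices to treat two populations with weights $\alpha,\beta$. Dividing the second matrix among populations $2,\dots,k$ in proportion to $w_\nu$ leaves $\mu$ unchanged.

Choose real $s_j=1+\delta_j\neq0$ with $\alpha\delta_1^2+\beta\delta_2^2<1$ such that $g_1=\alpha\delta_1/s_1$ and $g_2=\beta\delta_2/s_2$ are non-zero and of the same sign. Put

$$g=g_1+g_2,\qquad \mathbf a=(g_1,g_2)/g,\qquad x_0=(1+\alpha\delta_1+\beta\delta_2)/g .$$

We arrange that $x_0>0$, and that for some non-negative vector $\mathbf b$ the number $x_0-\mathbf b\cdot s$ has the sign opposite to $g$. There are three cases.

- If $\alpha\ge1$ and $\kappa>Q_+$, take $\delta_j>0$ with $Q<\kappa$, and $\mathbf b=(\kappa,0)$. Here $x_0=s_1Q$.
- If $\alpha\ge1$ and $1/\kappa<Q_-$, take $\delta_j<0$ with $Q>1/\kappa$, and $\mathbf b=(1/\kappa,0)$. Again $x_0=s_1Q$.
- If $\alpha<1$, take $s_1=-\eta$, $s_2=1+\eta$, and $\mathbf b=(0,1)$. As $\eta\downarrow0$, $x_0$ is positive and tends to zero.

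For the scalar populations $(A_1,A_2)=\mathbf a$, these $s_j$ solve (1) at $x_0$ with $G=g$ and $K_{ij}=g_ig_j$. The ellipse condition says exactly that $D-K$ is positive definite. By Theorem 1, the solution $m(x)$ is real and has decreasing components on an interval $U$ around $x_0$.

Put $\mathbf a(t)=(1-t)\mathbf a+t\mathbf b$ and $f(x,t)=1-\mathbf a(t)\cdot m(x)$. The function $f$ is strictly increasing in $x$. If $U$ is short enough, $f(x,0)$ and $f(x,1)$ have fixed opposite signs on $U$.

Choose $x_0<x_1<\dots<x_L$ in $U$. For each $j=1,\dots,L$, choose $t_j\in(0,1)$ so that $f(\cdot,t_j)$ vanishes inside $(x_{j-1},x_j)$. Let $(A_1,A_2)$ be diagonal of order $M$, with pairs of entries $\mathbf a(t_1),\dots,\mathbf a(t_L)$ followed by $M-L$ copies of $\mathbf a$. Then $\operatorname{cond}\Sigma\le\kappa$.

Since all $f(x_i,t_j)\ne0$, system (6) at each $x_i$ is a smooth perturbation of order $1/M$ of the scalar system. For large $M$ it has a nearby real solution with positive definite $D-K$. By Theorem 1, every $x_i$ lies outside the spectrum. Between $x_{j-1}$ and $x_j$ exactly one entry of $G$ changes sign, so (5) gives $\mu((x_{j-1},x_j))=1/M$. □

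## Populations with Identity Pooled Covariance

**THEOREM 4.** *Put $\rho=(\beta/\alpha)^{1/3}$.*

1° *The spectrum is an interval for all populations with $\Sigma=I$ if and only if*

$$\alpha\ge1\quad\text{and}\quad\beta^{-1/2}\le(2-\rho)\sqrt{1+\rho}. \tag{14}$$

*Otherwise the number of components is unbounded over such populations.*

2° *If $\alpha\ge1$ and $\Sigma=I$, the spectrum contains $[(1-\sqrt y)^2,(1+\sqrt y)^2]$, whether or not (14) holds.*

*Proof.* By Theorems 2 and 3, we must decide when $\kappa^*\ge1$, for $\alpha\ge1$. Let $\delta_j=\varepsilon d_j$ with $d_j>0$ and $\varepsilon=\pm1$. The inequality $\varepsilon(Q-1)<0$ is equivalent to

$$\beta d_2(d_1-d_2)>1+\varepsilon d_2 .$$

Put $d_2=u/\sqrt\beta$, so that $d_1<\sqrt{(1-u^2)/\alpha}$. A solution exists if and only if

$$\varepsilon\beta^{-1/2}<\max_{0<u<1}\big(\rho^{3/2}\sqrt{1-u^2}-u-1/u\big)=(\rho-2)\sqrt{1+\rho}.$$

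The function in parentheses is concave, with maximum at $u=(1+\rho)^{-1/2}$. There is no solution for either sign exactly when the second inequality of (14) holds. This proves 1°.

If $x>0$ lies outside the spectrum, then $K_{\nu\nu}<D_\nu$ gives $|s_\nu-1|<1$. For $\Sigma=I$, equations (1) and (3) yield

$$1=\sum w_\nu(x+1-s_\nu-x/s_\nu)\le(1-\sqrt x)^2/y .$$

Statement 2° follows. □

## Eigenvalue Spacings of Large Pooled Sample Covariance Matrices

We use the following theorem of [8]. Let $Y=B_0+\sum g_iB_i$ be self-adjoint of order $d$, with independent standard normal $g_i$. Let $Y_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular elements. Put $\sigma^2=\|\sum_{i\ge1}B_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Then, with probability at least $1-e^{-t^2}$, the Hausdorff distance between the spectra of $Y$ and $Y_{\rm free}$ is at most

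$$C\big((\sigma v)^{1/2}\log^{3/4}d+vt\big), \tag{15}$$

where $C$ is an absolute constant.

**THEOREM 5.** *Let the populations be normal, and let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $S$.*

1° *If $n\le N_1$ and $\operatorname{cond}\Sigma\le\kappa^*$, then with probability at least $1-1/N$,*

$$\max_j(\ell_j-\ell_{j+1})\le C\|\Sigma\|\,N^{-1/4}\log^{3/4}N,$$

*where $C$ is an absolute constant.*

2° *Let fixed rational $w_\nu$ and a number $\kappa$ satisfy the assumptions of Theorem 3, and fix $L$. There are populations with $n\to\infty$, $N_\nu=w_\nu n$, $\|\Sigma\|=1$ and $\operatorname{cond}\Sigma\le\kappa$ with the following property. With probability tending to $1$, at least $L$ spacings exceed a fixed positive number.*

*Proof.* Rescale so that $\|\Sigma\|=1$. Put

$$X=N^{-1/2}(\mathbf x_1,\dots,\mathbf x_N),\qquad Y=\begin{pmatrix}I&X\\X^T&0\end{pmatrix}.$$

Since $\Sigma_\nu\le(N/N_\nu)\Sigma$, we have $\sigma^2\le\max(1,1/\alpha)$ and $v^2\le2/N_1$.

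By the Schur complement, the positive spectrum of $Y$ is the image of the spectrum of $S$ under $\psi(\ell)=(1+\sqrt{1+4\ell})/2\ge1$. The same relation holds for $Y_{\rm free}$ and $X_{\rm free}X_{\rm free}^*$. The Dyson equation for the latter operator is (1), so its spectrum is $\operatorname{supp}\mu\subset[0,4\sigma^2]$.

In case 1°, inequality (14) gives $N<9N_1$. With $t^2=\log N$, the bound (15) is at most $\eta=C'N^{-1/4}\log^{3/4}N$. If $\eta<1/2$, the positive parts of the two spectra are within $\eta$ of each other. By Theorem 2, $\psi(\operatorname{supp}\mu)$ is an interval. Hence consecutive points $\psi(\ell_j)$ differ by at most $2\eta$, and $\psi^{-1}$ is Lipschitz on the relevant bounded range. If $\eta\ge1/2$, then $N$ is bounded, and it suffices to note that $\ell_1\le C(1+\eta)^2$.

For 2°, take the matrices of Theorem 3 with $L+1$ components, tensored with identity matrices of increasing order. Then $\mu$ is fixed and (15), with $t^2=\log N$, tends to zero. □

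**Example.** Take $k$ samples of equal size $N_1$, with $\Sigma=I$. Condition (14) becomes $\rho<2$ together with

$$n/N_1\le\min\{1,\ \rho^3(1+\rho)(2-\rho)^2\},\qquad \rho=(k-1)^{1/3}.$$

| Number of samples $k$ | $2$ to $6$ | $7$ | $8$ | $9$ or more |
|---|---|---|---|---|
| Largest $n/N_1$ that guarantees an interval | $1$ | $0.565\ldots$ | $0.154\ldots$ | none |

Two equal samples already lower the one-population threshold $1+\sqrt y$. Substituting $\delta_{1,2}=\pm\sqrt y\,(\cos\phi+\sin\phi,\ \cos\phi-\sin\phi)$ in (4) gives, as $y\to0$,

$$\kappa^*=1+c\sqrt y+O(y),\qquad c=\min_{|\phi|<\pi/4}\Big(\frac2{\cos\phi}-\cos\phi-\sin\phi\Big)=0.842\ldots$$

Finally, take two normal populations with $N_1=4n/3$, $N_2=36n$, and

$$A_1=\operatorname{diag}(1,\tfrac4{31},\dots,\tfrac4{31}),\qquad A_2=I-A_1 .$$

Here $\mathbf E\,S=I$ exactly. For the scalar populations $(4/31,\,27/31)$, system (1) at $x=13/9$ has the solution $s_1=13/9$, $s_2=13/12$, with $G>0$ and $\alpha\delta_1^2+\beta\delta_2^2<1$. So $13/9$ lies strictly to the right of the limit spectrum. The first coordinate contributes the entry $1/(x-s_1(x))$ to $G$, which has its pole at this point. By the arguments of Theorems 3 and 5, $\ell_1\to13/9$ in probability. The pooled sample thus shows a separated leading eigenvalue, although every direction has the same pooled variance.

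## References

1. V. Serdobolskii, *Multivariate Statistical Analysis: A High-Dimensional Approach*, Kluwer, 2000, Chapter III.
2. J. W. Silverstein and S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, *J. Multivariate Anal.* 54 (1995).
3. J. Baik, G. Ben Arous and S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, *Ann. Probab.* 33 (2005).
4. F. Benaych-Georges and R. Couillet, Spectral analysis of the Gram matrix of mixture models, *ESAIM Probab. Stat.* 20 (2016).
5. W. Li and J. Yao, On structure testing for component covariance matrices of a high dimensional mixture, *J. R. Stat. Soc. B* 80 (2018).
6. O. Ajanki, L. Erdős and T. Krüger, Quadratic vector equations on complex upper half-plane, *Mem. Amer. Math. Soc.* 261 (2019).
7. J. Alt, L. Erdős and T. Krüger, The Dyson equation with linear self-energy: spectral bands, edges and cusps, *Doc. Math.* 25 (2020).
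8. A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.
9. B. Deitmar, Spectral approximation for the separable covariance mixture model, arXiv:2604.18181.
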